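# Thompson Sampling with a Misspecified Quadratic Model Can Have Nearly Linear Regret on Concave Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Thompson Sampling on an interval, with Gaussian noise of known variance and a nondegenerate Gaussian prior on quadratic reward functions. For every tent-shaped true reward with an interior peak, the expected regret is $T^{1-o(1)}$. The same holds for the strongly concave, twice continuously differentiable reward $-y^2-\tau|y|^{9/4}$, however small $\tau>0$ is. Both bounds come from an event of positive probability on which the algorithm learns the optimum, but stalls at suboptimal actions for doubly exponentially long periods. When the tent's slopes differ by a factor greater than two, we find the exact order of the regret on this event. For every tent, we also prove an almost sure lower bound of order $T^{3/5}$. All results are asymptotic, and the probability of the slow event may be very small.

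## 1 Introduction

A decision maker who tunes a price or a dose often fits a parabola to past outcomes and acts near its peak. Dai (2025) asks how Thompson Sampling (TS) behaves when such a model is wrong. For a finite parameter space, that paper bounds the average regret by a constant. It then simulates the quadratic model against non-quadratic rewards, one of them piecewise linear. It finds the regret fairly robust, and suggests that structural conditions might keep TS near-optimal.

We ask how far the constant bound can be improved. With finitely many parameters only finitely many actions are played, so regret is linear unless one of them is exactly optimal. We therefore allow all quadratics, with a Gaussian prior. The natural structural condition is concavity, under which other algorithms achieve regret $\tilde O(\sqrt T)$ (Agarwal et al., 2013).

Our main result is that concavity gives TS no polynomial improvement. For every tent-shaped reward with an interior peak, the expected average regret is eventually larger than every negative power of $T$. The same is true for certain symmetric, strongly concave rewards arbitrarily close to a quadratic in $C^2$.

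The cause is not a wrong limit: on the event we construct, average regret tends to zero. There TS carries out an implicit form of successive parabolic interpolation, and its $k$-th iteration takes roughly $\exp((3/2)^{k/2})$ periods.

**Literature Review.** The closest work is Dai (2025) and its revision by Dai, Chen and Qian (2026). The latter classifies the two-model case and gives stability conditions for finite model classes. Linear regret there comes from a wrong limit or from persistent mixing. Esponda and Pouzo (2016), Esponda, Pouzo and Yamamoto (2021), and Fudenberg, Lanzani and Strack (2021) describe the limits of misspecified learning. In our setting every action is a Berk–Nash equilibrium, since some parabola peaks there and predicts its reward correctly. Our results concern the speed of movement among these equilibria.

Ghosh, Chowdhury and Gopalan (2017) and Lattimore, Szepesvári and Weisz (2020) study the worst-case cost of misspecification in linear bandits. We instead fix one concave reward as the horizon grows. Besbes and Zeevi (2015) show that a misspecified linear demand model can give nearly square-root regret when the experiments are suitably designed.

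We borrow three ideas. Trapping a least-squares rule with positive probability goes back to Lai and Robbins (1982). Successive parabolic interpolation is classical (Brent, 1973). The gap argument in Section 5.2 is standard for injective, piecewise continuous circle maps (see Keener, 1980).

## 2 Model Setup

The action set $\mathcal A$ is a compact interval with $0$ in its interior. At time $t=0,1,\dots$ the decision maker chooses $A_t$ and observes
$$R_t=g(A_t)+\epsilon_t,\qquad \epsilon_t\ \text{i.i.d. } N(0,1).$$
Any other known variance reduces to this case by rescaling rewards.

**Assumption 1.** The function $g$ is continuous and has maximum $g(0)=0$. On each side of $0$ it has a continuous, bounded second derivative. The prior is an arbitrary nondegenerate Gaussian distribution on the polynomials of degree at most two.

This assumption holds throughout.

**Posterior Updating.** Let $\langle\cdot,\cdot\rangle_0$ be the prior precision form. The posterior at time $t$ is Gaussian. Its precision form and its mean $f_t$ are given by
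$$\langle P_1,P_2\rangle_t=\langle P_1,P_2\rangle_0+\sum_{i<t}P_1(A_i)P_2(A_i),\qquad \langle f_t,P\rangle_t=\langle f_0,P\rangle_0+\sum_{i<t}P(A_i)R_i. \tag{1}$$
We write $\|P\|_t$ for the associated norm and $\|P\|$ for the Euclidean norm of the coefficients. The *curvature* of a parabola is minus its leading coefficient.

**Thompson Sampling.** TS draws $\tilde f_t$ from the posterior and plays $A_t=\arg\max_{\mathcal A}\tilde f_t$.

**Regret.** Put $\mathrm{Reg}(T)=-\sum_{t<T}g(A_t)$ and $AR(T)=\mathrm{Reg}(T)/T$.

## 3 Examples

**Example 1 (tent).** For $B>0$ and $0<p\le q$ with $p+q=1$, let
$$g(y)=B\min\{py,-qy\}.$$
Up to translation and reflection, this is every tent with an interior peak. It is the single-peaked case of Example 1 in Dai (2025). That paper uses slopes $2$ and $1/2$. Reading the second as a downward slope gives $q/p=4$.

**Example 2 (nearly quadratic reward).** For $B,\tau>0$ and $0<\alpha<\frac32-\sqrt{3/2}\approx0.275$, let
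$$g(y)=-B\left(y^2+\tau|y|^{2+\alpha}\right).$$
This function is symmetric and strongly concave, and it tends to a quadratic in $C^2$ as $\tau\to0$.

## 4 Main Results

The constants below are deterministic. They may depend on $g$, $\mathcal A$ and the prior.

**Theorem 1.** *In Example 1, $\mathbb E\,\mathrm{Reg}(T)=T^{1-o(1)}$. More precisely, there is an event of positive probability on which $AR(T)\to0$ and the following hold for all $T\ge T_0$.*

1. *For every tent, $AR(T)\ge\exp(-C(\log\log T)^2)$.*
2. *If $q>2p$, then $C^{-1}(\log T)^{-\kappa}\le AR(T)\le C(\log T)^{-\kappa}$, with $\kappa$ given by (5). For $q/p=4$, $\kappa\approx3.28$.*
3. *If $p=q$, then $AR(T)\ge(\log T)^{-5.42}$.*

**Theorem 2.** *In Example 2, $\mathbb E\,\mathrm{Reg}(T)=T^{1-o(1)}$. More precisely, with positive probability, for all $T\ge T_0$,*
$$e^{-C(\log T)^\vartheta}\le AR(T)\le e^{-(\log T)^\vartheta/C},\qquad \vartheta=\frac{\log\frac{1+\sqrt{1+4\alpha}}2}{\log\sqrt{3/2}}<1 .$$

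*Sketch of Proof.* Suppose that the history lies mostly at two actions, played $M$ and $N\gg M$ times, and that the fit is correct at its own peak. Once the peak has been played $M$ times, TS varies its action by about $M^{-1/2}$. Each period then adds information $1/M$ about the slope, against a stock of order $M$. After $s$ periods the peak has moved by about $s/M^2$. This exceeds the sampling variation when $s\approx M^{3/2}$, and the action then jumps.

During the jump, the fit is pinned at the two most recent actions. So the jumps follow a deterministic map, and the durations satisfy $N_{k+1}\approx N_{k-1}^{3/2}$. Regret is nearly linear when the map converges with order less than $\sqrt{3/2}$. Section 5 and the Appendix give the full proofs. ∎

For tents, square-root regret also fails on almost every path.

**Theorem 3.** *In Example 1, $\liminf_{T\to\infty}T^{-3/5}\mathrm{Reg}(T)>0$ almost surely.*

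The proof is in Section 7.5.

## 5 Dynamics among Self-Confirming Actions

### 5.1 The Jump Map

Square brackets denote divided differences. Take $a,b$ with $g(a)<g(b)$, and put $c^0=g[a,b]/(b-a)>0$. The parabola of curvature $c$ that agrees with $g$ at $a$ and $b$ has vertex
$$v(c)=\frac{a+b}2+\frac{(b-a)c^0}{2c}.$$
In particular $v(c^0)=b$. Define $H(c)=-g[a,b,v(c)]$. When $H(c)=c$, the parabola is also correct at its vertex.

**Definition 1 (Regular Pair).** The pair $(a,b)$ is *$\Lambda$-regular* if $H$ has a fixed point $\gamma$ such that, with $x=v(\gamma)$:

- **(R1)** The points $0,a,b,x$ are at least $1/\Lambda$ apart, and $c^0,\gamma\in[2/\Lambda,\Lambda]$.
- **(R2)** For every $c\ne\gamma$ within $1/\Lambda$ of the segment from $c^0$ to $\gamma$, we have $v(c)\in\frac12\mathcal A$ and $\frac{H(c)-\gamma}{c-\gamma}\le\frac23$.
- **(R3)** $H'(\gamma)\le\frac14$.

By (R2), $\gamma$ is the first fixed point reached from $c^0$ in the direction of $H(c^0)-c^0$, so it is unique. Write $\Phi(a,b)=x$, and let $f^{a,b}$ be the corresponding parabola. Differentiating $g(y)-f^{a,b}(y)=(y-a)(y-b)(g[a,b,y]+\gamma)$ at $x$ gives
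$$H'(\gamma)=\frac{g'(x)}{2\gamma}\left(\frac1{x-a}+\frac1{x-b}\right). \tag{2}$$

Put $r=\sqrt{3/2}$. Given $1<\xi<\zeta<r$, set $\Lambda_k=\exp(\xi^k)$ and $\eta_k=\exp(-\zeta^k)$.

**Definition 2 (Robust Pair).** A finite or infinite sequence starting from $(a_{k_0-1},a_{k_0})=(a,b)$ is *admissible* if
$$|a_{k+1}-\Phi(a_{k-1},a_k)|\le\eta_k^{1/2}$$
at each step. The pair $(a,b)$ is *robust* if, for some $\xi,\zeta$ and all large $k_0$, every pair $(a_{k-1},a_k)$ in every admissible sequence is $\Lambda_k$-regular.

**Proposition 1.** *Let $(a,b)$ be robust and let $k_0$ be large. With positive probability, there are an infinite admissible sequence and times $N_k$, with $|r^{-k}\log N_k-1|\le10^{-3}$, such that*
$$-g(a_{k+1})-\eta_k^{1/2}\le AR(T)\le-g(a_k)+\eta_k^{1/2}\qquad\text{for }N_k\le T\le N_{k+1},\ k\ge k_0.$$

The proof is in the Appendix. It remains to find robust pairs. The map $\Phi$ does not depend on $B$, so we compute with $B=1$.

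### 5.2 Proof of Theorem 1

**Pairs on opposite sides of the peak.** The map commutes with scaling, so take $|a-b|=1$. Let $\theta=|a|$ and $\mu=|g'(b)|$. Then $c^0=\theta-\mu$. We have $H=H_1$ when $v(c)$ is on the side of $b$, and $H=H_2$ otherwise, where
$$H_1(c)=\frac{2\theta c}{c+c^0},\qquad H_2(c)=\frac{2(1-\theta)c}{c-c^0}.$$
Equivalently, $H=H_1$ for $c\le c^0$ and $H=\min(H_1,H_2)$ for $c>c^0$. Moreover,
$$H_1(c)-c=\frac{c}{c+c^0}(\theta+\mu-c),\qquad H_2(c)-c=\frac c{c-c^0}(2-\theta-\mu-c).$$
Thus $\gamma=\min(\theta+\mu,2-\theta-\mu)$. For $c\ge c^0/2$ the relevant prefactors are at least $1/3$, which gives the inequality in (R2). There are two cases.

- If $\theta+\mu>1$, the jump crosses the peak. Then $H'(\gamma)<0$ and $|b|/|b-x|=2-\theta-\mu$.
- If $\theta+\mu<1$, it does not. Then $H'(\gamma)=(\theta-\mu)/(2\theta)$ and $|x|/|b-x|=\theta(1-\theta-\mu)/\mu$.

**Pairs with $a<b<0$.** These will arise only when $p<q$. Here $H=0$ for $v\le0$, and $H=v/((v+|a|)(v+|b|))$ for $v>0$. The fixed point satisfies
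$$\frac x{x+|a|}+\frac x{x+|b|}=p,$$
so $0<x<p|b|/q$. While $v(c)\le|b|$, the function $H$ is nonincreasing in $c$. This gives the inequalities in (R2) and (R3). With $Y=x/(x+|a|)$,
$$\frac{|b|}{x+|b|}=q+Y,\qquad \frac{|b|}{|a-b|}=\frac{Y(q+Y)}{p-2Y}.$$

**The return map.** Describe a pair on opposite sides by the fraction $z$ of its interval that lies to the left of $0$. Then $b>0$ exactly when $z>q$. Put $d=q-p$. The formulas above give three rules:

- $z\in(q,1)$ moves to $z-p$.
- $z\in(0,p)$ moves to $z+q$.
- $z=p+X$, with $0<X<d$, moves in two jumps to $q+\psi(X)$.

Here $Y=\psi(X)\in[0,p/2)$ solves
$$\frac{Y(q+Y)}{p-2Y}=\frac{X(q-X)}p. \tag{3}$$
The left side has derivative at least $q/p$. Hence $|\psi'(X)|\le|1-2X/q|$, and $\psi'$ has the sign of $q-2X$. Also $\psi(0)=0$, and $\psi(X)/X$ is bounded away from zero on $(0,d]$.

We always start with $z>q$. The third rule then applies only just after the first, so $z>d$ there. This says that $\theta<2\mu$, which gives (R3).

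Suppose $d>0$. From $q+\psi(X)$, the first two rules alternate a bounded number of times, until $z=p+\mathcal R(X)$, where
$$\mathcal R(X)=(\psi(X)-p)\bmod d. \tag{4}$$
Start at $z=q+\psi(X_0)$, and let $X_1,X_2,\dots$ be the successive returns along an admissible sequence. Since $g(a_k)$ increases, a small initial scale ensures $v(c)\in\frac12\mathcal A$ throughout.

It suffices to keep $X_n$ and $\mathcal R(X_n)$ at distance at least $e^{-C(n+1)}$ from $\{0,d\}$. Indeed, by the explicit formulas, the ratios and relative gaps of successive points are then between $e^{-Ck}$ and $e^{Ck}$. So $|a_k|\ge e^{-Ck^2}$, and the $k$-th pair is $e^{Ck^2}$-regular. For any fixed $\xi,\zeta$ and large $k_0$, it is therefore $\Lambda_k$-regular. Inductively, the admissible errors are too small to change which rule applies, and
$$|X_{n+1}-\mathcal R(X_n)|\le\eta_{k_0+n}^{1/3}.$$

*Case $q>2p$.* Here $\mathcal R(X)=\psi(X)+q-2p$. It maps $(0,d)$ into $[q-2p,q-3p/2]$ and is a strict contraction on a neighbourhood of that interval. Start at its fixed point $X_*$, and put $Y_*=\psi(X_*)$. Then $\sum_n|X_n-X_*|$ is uniformly small. Each return takes three jumps, and at the fixed point it multiplies the scale by $\chi$, where
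$$\chi=\frac{X_*}{1-X_*}\cdot\frac{p-Y_*}{q+Y_*}.\qquad\text{Put}\quad \kappa=\frac{2\log(1/\chi)}{3\log(3/2)}. \tag{5}$$
Thus $|a_k|\asymp\chi^{k/3}=r^{-\kappa k}$. For $p=1/5$ we get $Y_*\approx0.0643$ and $\chi\approx0.1361$.

*Case $p<q\le2p$.* Now $\psi$ is strictly increasing on $[0,d]$, and $\psi(d)<d$. So $\mathcal R$ is injective on $[0,d)$, and its image misses an open interval $U\subset(0,d)$. The sets $\mathcal R^n(U)$ are pairwise disjoint, so at most one point of $U$ is ever mapped to $0$.

Choose a nondegenerate closed interval $U_0\subset U$ that avoids this point. Each $U_n=\mathcal R^n(U_0)$ is then an interval in $(0,d)$. On these intervals $\mathcal R'\ge c_1$ for some $c_1\in(0,1)$. When $q=2p$, this uses $\mathcal R(X)=\psi(X)<X$.

Start at the midpoint of $U_0$, and let $\varrho_n$ be the distance from $X_n$ to the complement of $U_n$. Then $\varrho_{n+1}\ge c_1\varrho_n-\eta_{k_0+n}^{1/3}$. For large $k_0$ this gives $\varrho_n\ge c_1^n\varrho_0/2$, as required.

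*Case $p=q$.* Start at $z=3/4$. The rules are $z\mapsto z\pm\frac12$, and the errors are summable. For large $k_0$, $z$ therefore stays arbitrarily close to $\{1/4,3/4\}$. All pairs are regular, and $|a_{k+1}/a_k|$ stays arbitrarily close to $1/3$. Note that $\log3/\log r<5.42$.

In every case $a_k\to0$. For $d>0$, this is because each non-crossing jump shrinks $|g(a_k)|$ by a factor bounded away from $1$. Proposition 1 now gives the three claims, since $\log T\asymp r^k$ on $[N_k,N_{k+1}]$. Regret is nonnegative and at most linear, so the claim about its expectation follows. ∎

### 5.3 Proof of Theorem 2

Let $h(y)=|y|^{2+\alpha}$, and take $0<b<a$ with both $a$ and $b/a$ small. Then $c^0$ is close to $1$. For $c\in[1/2,2]$, both $v(c)$ and $v'(c)$ are $O(a)$. Therefore
$$H(c)=1+\tau h[a,b,v]=1+O(a^\alpha),\qquad H'(c)=\tau\,\frac{h[a,v,v]-h[b,v,v]}{a-b}\,v'(c)=O(a^\alpha).$$
So $H$ has a unique fixed point in this range, and (R2) and (R3) hold for large $\Lambda$.

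The vertex condition $g[a,x]+g[b,x]-g[a,b]=0$ reads
$$2x=\tau\big((b-x)h[a,b,x]-h[b,x]\big).$$
It first gives $|x|\le Ca^\alpha(b+|x|)$, so $x=O(a^\alpha b)$. As $a$ and $b/a$ tend to zero, we then have $h[a,b,x]\sim a^\alpha$ and $h[b,x]=O(b^{1+\alpha})=o(a^\alpha b)$. Hence
$$\Phi(a,b)\sim\tfrac\tau2a^\alpha b.$$

Let $\xi_0=(1+\sqrt{1+4\alpha})/2$. The condition $\alpha<r^2-r$ says that $\xi_0<r$. Choose $\xi_0<\xi<\zeta<r$, and start with $a$ and $b/a$ small enough. For large $k_0$, induction shows that along any admissible sequence the errors are less than half of $\Phi(a_{k-1},a_k)$, the pairs stay in the region above, and
$$\log\frac1{a_{k+1}}=\log\frac1{a_k}+\alpha\log\frac1{a_{k-1}}+O(1).$$
Thus $\log(1/a_k)\asymp\xi_0^{k-k_0}$, and (R1) holds with $\Lambda_k$. The starting pair is robust. Proposition 1 completes the proof, since $\xi_0^k=r^{\vartheta k}$. ∎

## 6 Conclusion and Future Work

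For the Gaussian quadratic model, a constant bound on expected average regret cannot be improved to any polynomial rate under concavity alone. Adding strong concavity, symmetry and closeness to the model in $C^2$ does not help.

Three questions remain open here. First, our lower bound on the probability of the slow event is extremely small, so we make no claim about typical runs at practical horizons. Second, we do not claim that the exponent $3/5$ is sharp, or that the rates on our event are upper bounds in expectation. Third, our construction stops at $\alpha=\frac32-\sqrt{3/2}$, and we do not know whether this is the true smoothness threshold.

## References

- Abbasi-Yadkori, Y., D. Pál and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Agarwal, A., D. Foster, D. Hsu, S. Kakade and A. Rakhlin (2013). Stochastic convex optimization with bandit feedback. *SIAM Journal on Optimization* 23.
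- Besbes, O. and A. Zeevi (2015). On the (surprising) sufficiency of linear models for dynamic pricing with demand learning. *Management Science* 61.
- Brent, R. (1973). *Algorithms for Minimization without Derivatives*. Prentice-Hall.
- Dai, X. (2025). Dynamic decision-making under model misspecification. arXiv:2505.14913.
- Dai, X., D. Chen and Y. Qian (2026). Dynamic decision-making under model misspecification: A stochastic stability approach. arXiv:2602.17086.
- Esponda, I. and D. Pouzo (2016). Berk–Nash equilibrium: A framework for modeling agents with misspecified models. *Econometrica* 84.
- Esponda, I., D. Pouzo and Y. Yamamoto (2021). Asymptotic behavior of Bayesian learners with misspecified models. *Journal of Economic Theory* 195.
- Fudenberg, D., G. Lanzani and P. Strack (2021). Limit points of endogenous misspecified learning. *Econometrica* 89.
- Ghosh, A., S. R. Chowdhury and A. Gopalan (2017). Misspecified linear bandits. *AAAI*.
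- Keener, J. (1980). Chaotic behavior in piecewise continuous difference equations. *Transactions of the AMS* 261.
- Lai, T. L. and H. Robbins (1982). Iterated least squares in multiperiod control. *Advances in Applied Mathematics* 3.
- Lattimore, T., C. Szepesvári and G. Weisz (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

## 7 Appendix

### 7.1 Preliminaries

Let $c_t$ and $m_t$ be the curvature and vertex of $f_t$, and let $e_t=g-f_t$. From (1), for $i\le n$,
$$\begin{aligned}\langle f_n-f_i,P\rangle_n&=\sum_{t=i}^{n-1}P(A_t)(R_t-f_i(A_t)),\\ \langle f_n-f_i,P\rangle_i&=\sum_{t=i}^{n-1}P(A_t)(R_t-f_n(A_t)).\end{aligned}\tag{6}$$

Let $w_t$ be the monic quadratic that is $\langle\cdot,\cdot\rangle_t$-orthogonal to all affine functions, and put $Q_t=\|w_t\|_t^2$. A posterior draw is $f_t$, plus an $N(0,1/Q_t)$ multiple of $w_t$, plus an independent centred affine function. Let $1/\omega_t$ be one plus the variance of that affine function at $A_t$. Then $\omega_t\le1$ is bounded away from zero, and scalar Gaussian updating gives
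$$\Delta Q_t:=Q_{t+1}-Q_t=\omega_tw_t(A_t)^2,\qquad Q_{t+1}(c_{t+1}-c_t)=-\omega_tw_t(A_t)\big(e_t(A_t)+\epsilon_t\big). \tag{7}$$

We use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $z_t$ be vectors known before $\epsilon_t$ is drawn, let $V$ be positive definite, and put $V_n=V+\sum_{t<n}z_tz_t^\top$. With probability at least $1-\delta$, for all $n$,
$$\Big\|\sum_{t<n}z_t\epsilon_t\Big\|_{V_n^{-1}}^2\le\log\frac{\det V_n}{\det V}+2\log\frac1\delta. \tag{8}$$

**Settled histories.** At a time $N$, let $\bar A$ be the mean of the past actions, and put $M=\sum_{t<N}(A_t-\bar A)^2$. The history is *settled at stage $k$*, for a $\Lambda_k$-regular pair $(a,b)$, if:

- **(S1)** Each of $r^{-k}\log N$, $r^{1-k}\log M$ and $r^{2-k}\log Q_N$ is within $10^{-3}$ of $1$.
- **(S2)** $|\bar A-b|$ and $|e_N(b)|$ are less than $N^{-1/20}$.
- **(S3)** $\|w_N-(y-a)(y-b)\|$ and $\|f_N-f^{a,b}\|$ are less than $\eta_k^2$.

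By (S1), $M^{1.22}\le N\le M^{1.23}$ and $M^{0.81}\le Q_N\le M^{0.82}$.

**Conventions for Sections 7.1–7.4.** Fix a settled history with $k$ large, and write $\eta=\eta_k$. Below, $C$ denotes an absolute constant.

- $X\lesssim Y$ and $X=O(Y)$ mean $|X|\le\Lambda_k^CY$.
- $X\preceq Y$ means $|X|\le\eta^{-C}Y$.

Thus $\lesssim$ absorbs $\log N$, $4^k$, $\Lambda_{k+1}$ and all fixed constants. Any positive power of $\eta$ beats any power of $\Lambda_k$, while $\eta^{-1}=M^{o(1)}$.

Assumption 1 has two consequences. If $|y_0|\gtrsim1$, then $g[y_0,y_0,y]$ and $g[y_0,y,y]$ are $O(1)$ wherever defined, so the Taylor remainder of $g$ at $y_0$ is $O((y-y_0)^2)$. It follows that $g[y_1,y_2,y]$ is locally Lipschitz with constant $O(1)$ where $|y_1|,|y_2|,|y_1-y_2|\gtrsim1$.

**Noise.** For $t>N$, let $u_t$ be the mean of $A_N,\dots,A_{t-1}$, and put $u_N=0$. With conditional probability at least $1-1/N$, the following hold for all $N\le i<n\le N^2$. Sums run over $i\le t<n$.

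- **(E1)** $\|\tilde f_i-f_i\|_i\le\log N$.
- **(E2)** For every quadratic $P$, $|\sum P(A_t)\epsilon_t|\lesssim(\|P\|^2+\sum P(A_t)^2)^{1/2}$. Also $|\sum\omega_tw_t(A_t)\epsilon_t|\lesssim(1+Q_n-Q_i)^{1/2}$.
- **(E3)** If $n-i\ge N$, at least a quarter of these times satisfy $|\tilde f_t'(u_t)|\ge|w_t'(u_t)|/(2\sqrt{Q_t})$.

Here (E1) is a chi-square tail bound, and (E2) is (8) with $\delta=N^{-4}$. For (E3), $\tilde f_t'(u_t)$ is conditionally Gaussian with variance at least $w_t'(u_t)^2/Q_t$. Each inequality therefore has conditional probability above $1/2$, and Azuma's inequality applies. A union bound combines the three.

Sections 7.2 and 7.3 are deterministic on this event.

### 7.2 Staying at an Action

**Lemma 1.** *Let $x=\Phi(a,b)$ and $S=\eta^3M^{3/2}$. There is a time $j$, with $S/3\le j-N\le S$, such that $A_t=x+O(\eta)$ for $N\le t<j$, and*
$$c_j=\gamma+O(\eta),\qquad\sum_{t=N}^{j-1}(A_t-u_j)^2\le M,\qquad\|P\|_j^2\gtrsim M\|P\|^2\ \text{ for all }P.$$

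*Proof.* Put $L=w_N/w_N(x)$ and $s_0=\|L\|_N^2$. Define $\delta(s)=\eta(s_0/s)^\nu$, with $\nu$ chosen so that $\delta(S)=\eta^{-2}M^{-1/2}$. By (S1), $0.72<\nu<0.74$. Write $\lambda=\min(s,M)$. Since $s\delta(s)$ increases and $\sqrt\lambda\,\delta(s)$ decreases,
$$s\delta(s)\le\eta\lambda,\qquad\lambda^{-1/2}\le\eta^2\delta(s)\qquad(s_0\le s\le S). \tag{9}$$

Divide the time after $N$ into blocks. A block starting at $i$ has parameter $s=s_0+i-N$ and length $\ell=\lfloor\eta s\rfloor$. Let $j$ be the first block start with $s\ge S/2$. Within a block, write $m=m_i$, $e=e_i(m)$ and $\delta=\delta(s)$. We prove by induction on time that, for $i\le n\le i+\ell$,
$$|e|\le\delta,\qquad\|f_n-f_i\|\le(\|L\|+1)\eta\delta,\qquad\|\tilde f_n-f_n\|\le\eta\delta. \tag{10}$$
In the first block, $|e|\lesssim\eta^2$ by (S3).

*The design.* Assume (10) before time $n$. Summing over blocks gives $\|f_t-f^{a,b}\|\lesssim\eta$ for $N\le t<n$, so $m=x+O(\eta)$. It also gives $|A_t-m|\lesssim\delta(s')$ in an earlier block with parameter $s'$, and $|A_t-m|\lesssim\eta\delta$ in the current block. Hence
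$$\sum_{t=N}^{n-1}|A_t-m|\lesssim s\delta\le\eta\lambda, \tag{11}$$
and so
$$\langle P_1,P_2\rangle_n=\langle P_1,P_2\rangle_N+(n-N)P_1(m)P_2(m)+O(\eta\lambda\|P_1\|\|P_2\|). \tag{12}$$

Write $P=\beta L+P^\circ$ with $P^\circ$ affine. Then
$$\|P\|_N^2=s_0\beta^2+\|P^\circ\|_N^2,\qquad \|P^\circ\|_N^2\gtrsim M\|P^\circ\|^2,\qquad |\beta|\lesssim|P(m)|+\|P^\circ\|.$$
So (12) gives
$$\|P\|_n^2\gtrsim\lambda\|P\|^2. \tag{13}$$
With (E1) and (9), this proves the third bound in (10).

Next, $\langle L,P\rangle_N=s_0(P(x)-P^\circ(x))$. Put $s^*=s_0+(n-N)L(m)=s(1+O(\eta))$. By (12), (13) and $s_0\le\eta^2M$,
$$|\langle L,P\rangle_n-s^*P(m)|\lesssim\eta\lambda\|P\|+s_0\|P^\circ\|\lesssim\eta\sqrt\lambda\,\|P\|_n.$$
By (13), the polynomial representing $P\mapsto P(m)$ in $\langle\cdot,\cdot\rangle_n$ is therefore $(L+O(\eta))/s$.

*The fit.* In the current block, $R_t-f_i(A_t)=e+O(\eta\delta)+\epsilon_t$. Split $P(A_t)=P(m)+(P(A_t)-P(m))$ in the first identity of (6). By (E2),
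$$\langle f_n-f_i,P\rangle_n=P(m)\Big[(n-i)e+O(\ell\eta\delta+\sqrt\ell)\Big]+O\big((1+\ell\eta\delta^2)\|P\|\big).$$
By (9), the two errors are $O(\eta^2s\delta)$ and $O(\eta^2\lambda\delta\|P\|)$. Hence
$$f_n-f_i=\frac{n-i}s\,eL+O(\eta^2\delta),$$
which proves the second bound in (10).

*The residual.* At $n=i+\ell$, the vertex has moved by $\frac\ell s\,eL'(x)/(2\gamma)+O(\eta^2\delta)$. By (2) and (S3),
$$e_n(m_n)=e\Big(1-\big(1-H'(\gamma)\big)\frac\ell s\Big)+O(\eta^2\delta).$$
Since $|H'(\gamma)|\lesssim1$ and $H'(\gamma)\le1/4$,
$$|e_n(m_n)|\le\delta(1-0.74\,\ell/s)\le\delta(s+\ell).$$
This closes the induction. The conclusions follow from (10), (11) and (13). ∎

### 7.3 Leaving an Action

Put $b'=u_j$, so that $b'=\Phi(a,b)+O(\eta)$. Assume that $(b,b')$ is $\Lambda_{k+1}$-regular. **From now on, $c^0,\gamma,v$ and $H$ refer to the pair $(b,b')$.** The parabola $f^{a,b}$ agrees with $g$ at $b$ and at its own vertex, so Lemma 1 gives $c_j=c^0+O(\eta)$.

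Define
$$W=\eta^{-12}M,\qquad Z=W/\eta,\qquad\iota=M^{-1/20},\qquad T_1=\lceil\eta^{-C_1}M^{3/2}\rceil.$$
The absolute constant $C_1\ge20$ is chosen in Lemma 3. The exponents hidden in $\lesssim$ and $\preceq$ do not depend on it.

Let $Z_t=M+\sum_{i=N}^{t-1}(A_i-u_t)^2$. Call $t\in[j,2T_1]$ *controlled* if $Z_t\le Z$ and $c_t$ is within $\eta^{1/2}$ of the segment from $c^0$ to $\gamma$. Let $N'$ be the first $t\ge j$ that is not controlled, or has $Q_t\ge W$, or equals $2T_1$. Time $j$ is controlled, and
$$M\lesssim Q_j\le\|(y-\bar A)(y-u_j)\|_j^2\lesssim M.$$

**Lemma 2.** *Time $N'$ is controlled, and $|c_{N'}-\gamma|\lesssim(Q_j/Q_{N'})^{1/4}+\iota$.*

*Proof.* Let $t$ be controlled. Since $(j-N)(u_t-u_j)^2\le Z$, we have $|u_t-b'|\preceq M^{-1/4}$.

Expand about the mean in each of the periods $[0,N)$ and $[N,t)$. The linear terms cancel, giving
$$\langle P_1,P_2\rangle_t=N\,P_1(\bar A)P_2(\bar A)+(t-N)P_1(u_t)P_2(u_t)+O(Z\|P_1\|\|P_2\|). \tag{14}$$
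Apply the same expansion to the second identity of (6), with $i=N$ and $n=t$. By (E2) and $\sqrt t\le Z$, for affine $P$ with $\|P\|\lesssim1$,
$$N(f_t-f_N)(\bar A)P(\bar A)=(t-N)e_t(u_t)P(u_t)+O\big(Z(1+\|f_t\|)\big).$$
Take $P=y-\bar A$ and $P=y-u_t$, both here and in $\langle w_t,P\rangle_t=0$. With (S2) we obtain
$$|w_t(\bar A)|+|e_t(\bar A)|\lesssim\iota,\qquad|w_t(u_t)|+|e_t(u_t)|\lesssim Z/t. \tag{15}$$
At first these bounds carry a factor $1+\|w_t\|+\|f_t\|$. A quadratic is determined by its leading coefficient and two values, and $|c_t|\lesssim1$. So the bounds themselves show that this factor is $O(1)$.

By (15), (E1) and Lemma 1,
$$A_t=m_t+O(M^{-1/2})=v(c_t)+O(\iota).$$
Since $|v(c)-b|\ge|b'-b|/2$, we have $|A_t-\bar A|\gtrsim1$. Newton interpolation at $\bar A$ and $u_t$ now gives
$$\begin{aligned}w_t(A_t)&=(A_t-u_t)\big(A_t-\bar A+O(\iota)\big)+O(Z/t),\\ e_t(A_t)&=w_t(A_t)\big(c_t-H(c_t)+O(\iota)\big)+O(Z/t).\end{aligned}\tag{16}$$

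Put $\Gamma_t=c_t-\gamma$. For $j\le t<N'$, equation (7) becomes
$$Q_{t+1}\Gamma_{t+1}=Q_t\Gamma_t+\Delta Q_t\big(H(c_t)-\gamma+O(\iota)\big)+\mathcal E_t,$$
where $\mathcal E_t=-\omega_tw_t(A_t)(\epsilon_t+O(Z/t))$. For $j\le i\le n\le N'$, put $E_{i,n}=Q_n^{-1}\sum_{t=i}^{n-1}\mathcal E_t$. By (E2), Cauchy–Schwarz and $Z/\sqrt j\preceq M^{1/4}$,
$$|E_{i,n}|\preceq M^{-3/4}\big(1+\sqrt{Q_n-Q_i}\big). \tag{17}$$
In particular $|E_{i,n}|\le\iota$.

Suppose that $\Gamma_t$ has a constant weak sign $\sigma$ for $i\le t<n$. By (R2), the quantity $\tilde\Gamma_t=\sigma(\Gamma_t-E_{i,t})$ satisfies
$$\tilde\Gamma_{t+1}\le\Big(1-\frac{\Delta Q_t}{3Q_{t+1}}\Big)\tilde\Gamma_t+\frac{\Delta Q_t}{Q_{t+1}}O(\iota).$$
Let $\Pi$ be the product of the contraction factors. Then
$$\sigma\Gamma_n\le\Pi|\Gamma_i|+(1-\Pi)O(\iota)+|E_{i,n}|,\qquad\Pi\le(Q_i/Q_n)^{1/4}. \tag{18}$$

Before $\Gamma$ first changes sign, this gives $|\Gamma_n|\le(Q_j/Q_n)^{1/4}|\Gamma_j|+O(\iota)$. One step changes $c_t$ by $O(1/M)$. So afterwards, applying (18) from the latest sign change gives $|\Gamma_n|\lesssim\iota$. This proves the stated bound, and shows that $c_{N'}$ is within $O(\eta)$ of the segment.

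Finally, (16) gives
$$Z_{N'}\le2M+\sum_{t=j}^{N'-1}(A_t-u_t)^2\lesssim M+Q_{N'}+Z^2/j\lesssim W.$$
So $Z_{N'}\le Z$, and $N'$ is controlled. ∎

**Lemma 3.** *For a suitable $C_1$, we have $N'<2T_1$. Hence $Q_{N'}\ge W$.*

*Proof.* Suppose $N'=2T_1$. For an interval $J\subset[T_1,2T_1)$, define
$$G(J)=\sqrt M+\sum_{t\in J}\Delta Q_t.$$
Let $J$ have length at least $M^{3/2}$, and let $J'$ be its middle third. We claim that
$$G(J')\preceq M^{1/4}G(J)^{1/2}. \tag{19}$$

Put $\beta=M^{-3/4}G(J)^{1/2}$, so that $M^{-1/2}\le\beta\preceq M^{-1/4}$. By averaging, choose $i$ in the first third of $J$ and $n$ in the last third with $\Delta Q_i,\Delta Q_n\le4\beta^2$. By (16),
$$|m_i-u_i|+|m_n-u_n|\preceq\beta.$$
Put $G'=\sqrt M+Q_n-Q_i$, so that $G(J')\le G'\le G(J)$.

*The fit changes little between $i$ and $n$.* Sums here run over $[i,n)$. By (16), $\sum(A_t-u_t)^2\preceq G'$. By Cauchy–Schwarz, $|u_t-u_i|\preceq(G'/T_1)^{1/2}\le\beta$ for $i\le t\le n$. With (15), it follows that
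$$\sum(A_t-u_i)^2+\sum e_n(A_t)^2\preceq G'.$$
It also follows that $D=f_n-f_i$ satisfies $|D(u_i)|+|D'(u_i)|\preceq\beta$.

Use the second identity of (6) with $P=y-u_i$. By (14) and (E2),
$$N|D(\bar A)|\preceq M\|D\|+G'.$$
The values $D(\bar A)$, $D(u_i)$ and $D'(u_i)$ determine $D$, and $M/N\le M^{-0.22}$. Hence
$$|c_n-c_i|\le\|D\|\preceq\beta+G'/N. \tag{20}$$

*New information moves the fit.* Both $m_i$ and $m_n$ equal $b'+O(\iota)$, so both $c_i$ and $c_n$ equal $c^0+O(\iota)$. By (R1), $|\Gamma_i|,|\Gamma_n|\gtrsim1$. By the proof of Lemma 2, $\Gamma$ has not changed sign by time $n$. Since $1-\Pi\ge(Q_n-Q_i)/(4Q_n)$, equations (17) and (18) give
$$(Q_n-Q_i)/M\preceq|c_n-c_i|+\beta.$$
With (20), this yields $G'\preceq M\beta+G'M/N$. Hence $G'\preceq M\beta$, which proves (19).

*Iteration.* By (19), there is an absolute constant $C_0$ such that
$$G(J')/\sqrt M\le\eta^{-C_0}\big(G(J)/\sqrt M\big)^{1/2}.$$
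Apply this $k$ times, starting from $[T_1,2T_1)$. Since $2^{-k}\log M\to0$, we obtain an interval $J$ of length at least $4^{-k}T_1$ with
$$G(J)\le2\eta^{-2C_0}\sqrt M.$$

On the other hand, (15) gives $|w_t'(u_t)|\gtrsim1$. By (E3), a quarter of the times in $J$ therefore have $|A_t-u_t|\gtrsim W^{-1/2}$. Since $Z/T_1\le\eta W^{-1/2}$, equation (16) gives $\Delta Q_t\gtrsim1/W$ at those times. Thus
$$G(J)\gtrsim T_1/W\ge\eta^{12-C_1}\sqrt M.$$
Taking $C_1=2C_0+20$ gives a contradiction. ∎

### 7.4 Proof of Proposition 1

**One stage.** Suppose the history is settled at stage $k$ for the pair $(a,b)=(a_{k-1},a_k)$ of an admissible sequence. Put $a_{k+1}=b'$ and $N_{k+1}=N'$, which is a stopping time. By Lemma 1, the extended sequence is admissible. Robustness then supplies the regularity assumed in Section 7.3.

Lemmas 2 and 3 give $|c_{N'}-\gamma|\lesssim\eta^3$. Since $2\zeta<3$, this and (15) give (S3) at stage $k+1$. Condition (S2) follows from (15), $|u_{N'}-b'|\preceq M^{-1/4}$ and $N/N'\preceq M^{-0.27}$.

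The new centred sum of squares is
$$M'=Z_{N'}+\frac{N(N'-N)}{N'}(u_{N'}-\bar A)^2.$$
Therefore, up to errors of at most $C\zeta^k$,
$$\log N'=r^2\log M,\qquad\log M'=\log N,\qquad\log Q_{N'}=\log M.$$
The largest deviation in (S1) thus grows by at most $C(\zeta/r)^k$, which is summable.

For $N\le T\le N'$, compare the actions before $N$ with $b$, and the later ones with $b'$. Their average distance from these points is $O(\eta)$, by (S1), (S2), Lemma 1 and the bound on $Z_T$. So $AR(T)$ is within $O(\eta)$ of a convex combination of $-g(b)$ and $-g(b')$. This is the required estimate.

**The first stage.** Let $N=\lfloor\exp(r^{k_0})\rfloor$. Consider the history with noiseless rewards that has $n_1=\lfloor\exp(r^{k_0-1})\rfloor$ actions at $a$, has $n_2=\lfloor\exp(r^{k_0-2})\rfloor$ actions at $\Phi(a,b)$, and has the rest at $b$.

For this history, $M$ and $Q_N$ are within constant factors of $n_1$ and $n_2$. Also
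$$|\bar A-b|\lesssim n_1/N,\qquad\|f_N-f^{a,b}\|\lesssim1/n_2.$$
The affine function $w_N-(y-a)(y-b)$ has squared $\|\cdot\|_N$-norm $O(n_2)$, so its coefficients are $O(\sqrt{n_2/n_1})$. For large $k_0$, (S2) and (S3) therefore hold, and the deviations in (S1) are below $10^{-4}$.

These strict inequalities persist in a neighbourhood of this history. That neighbourhood has positive probability, because each action has full conditional support on $\mathcal A$ and each reward has full conditional support on $\mathbb R$. From there, all stages succeed with conditional probability at least
$$\prod_{k\ge k_0}\big(1-e^{-0.999\,r^k}\big)>0.\qquad∎$$

### 7.5 Proof of Theorem 3

Here $c$ and $C$ are positive constants depending on $g$, $\mathcal A$ and the prior. Let $U_t=\|y\|_t^2$, and let $\sigma_t$ be the posterior standard deviation of the slope at $0$. Then $\sigma_t=\sup_P|P'(0)|/\|P\|_t$. Testing with $P=y$ and $P=w_t$ gives
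$$\sigma_t\sqrt{Q_tU_t}\ge\max\big\{\sqrt{Q_t},\,|w_t'(0)|\sqrt{U_t}\big\}\ge\tfrac12\|y^2+w_t(0)\|_t. \tag{21}$$
By (1), (8) and $|g(y)|\le C|y|$, almost surely $\|f_t\|_t\le C\sqrt{U_t+\log t}$ for all large $t$.

Let $B_t$ be the event that $|\tilde f_t'(0)|\ge\sigma_t/4$ and $\|\tilde f_t-f_t\|_t\le4$. Its conditional probability exceeds $1/2$. The leading coefficient of $\tilde f_t$ is at most $\|\tilde f_t\|_t/\sqrt{Q_t}$ in absolute value. The action is either the vertex of $\tilde f_t$ or an endpoint of $\mathcal A$. So on $B_t$, (21) gives
$$|A_t|\ge c\min\Big\{1,\frac{\|y^2+w_t(0)\|_t}{U_t+\log t}\Big\}. \tag{22}$$

Suppose that $\sum_{i<t}|A_i|\le t^{3/5}$. Then at least half the past actions satisfy $|A_i|\le2t^{-2/5}$, so
$$|w_t(0)|\sqrt{t/2}\le\|y^2+w_t(0)\|_t+4t^{-3/10}.$$
Every monic quadratic has $\|\cdot\|_t$-norm at least $\sqrt{Q_0}$. It follows that $\|y^2\|_t\le C\|y^2+w_t(0)\|_t$.

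Hölder's inequality gives $\sum A_i^2\le(\sum A_i^4)^{1/3}(\sum|A_i|)^{2/3}$. Hence $U_t+\log t\le Ct^{2/5}\|y^2\|_t$. By (22), $|A_t|\ge ct^{-2/5}$ on $B_t$.

By Azuma's inequality and Borel–Cantelli, almost surely for all large $T$, the event $B_t$ occurs for at least $T/8$ times $t\in[T/2,T)$. If $\sum_{i<t}|A_i|>t^{3/5}$ at one of these times, then $\sum_{i<T}|A_i|\ge cT^{3/5}$. Otherwise each of them contributes at least $cT^{-2/5}$, which gives the same bound. Since $-g(y)\ge Bp|y|$, the theorem follows. ∎
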